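# Tiering as a Flow Problem: Every Page's Critical Price at Rate Õ(1/T) from Sweeps and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a low-memory solver for the parametric flow problem obtained from web page tiering when cache capacities are replaced by prices. It accesses a log of $m$ queries on $n$ pages through full sweeps and independent random draws. With $\tilde O(n)$ words of memory, polynomial time and $\tilde O(m+1/\alpha)$ processed queries, it finds the critical price of every page to within $\alpha$, with high probability. At every price its cache is exactly optimal once each page's price is perturbed by at most $\alpha$. Thus, once the number $T$ of processed queries covers polylogarithmically many sweeps, the error per page is $\tilde O(1/T)$. The solver of Leung, Quadrianto, Smola and Tsioutsiouliklis has rate $O(\sqrt{\log T/T})$, in objective value only. For two tiers and one price, a second algorithm reaches expected objective error $\tilde O(n/T)$ in nearly linear time under the same access and memory limits.

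## 1 Introduction

Parametric flow describes how an optimal selection changes with the price of a resource. It underlies record segmentation, image denoising and dense subgraph decomposition. Exact algorithms are classical [11, 13], but they keep the whole network in memory.

Leung et al. [1] studied an instance for which this is impractical. A search engine assigns pages to tiers of storage, and a query is only as fast as its worst-placed result. They replaced the tier capacities by prices and showed that the resulting linear program has integral optima. They then solved it by stochastic gradient descent with one variable per page. Their convergence theorem [1, Lemma 8] bounds the objective error by $O(\sqrt{\log T/T})$ after $T$ queries.

We strengthen this theorem in three respects, keeping the memory nearly linear in the number of pages. First, the rate becomes $\tilde O(1/T)$. Second, it holds for each page separately, with only logarithmic dependence on the number of pages. Third, one run serves all prices, and its output is exactly optimal at every price farther than $\tilde O(1/T)$ from a breakpoint of the solution path.

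These gains have a cost. We need polylogarithmically many sweeps of the log in addition to random draws, and each draw takes polynomial time. Section 3.6 removes the last cost for a weaker guarantee.

## 2 The Tiering Problem

Let $D$ be a set of $n\ge2$ pages. The log has $m$ records $(v_q,D_q)$. The weights $v_q>0$ sum to one, and the result sets $D_q\subseteq D$ satisfy $1\le|D_q|\le r\le n$. Suppose that caching page $d$ costs $\lambda_d$. Leaving the set $A$ out of the cache then costs

$$F_\lambda(A)=\sum_{q:\,D_q\cap A\ne\emptyset}v_q+\sum_{d\notin A}\lambda_d. \tag{1}$$

A scalar $\lambda$ means that all prices are equal. The function $F_\lambda$ is submodular.

With $k$ tiers, let $A_t$ be the set of pages stored behind tier $t$. For penalties $p_t>0$ and multipliers $\lambda_t\ge0$, the program [1, Eq. (5)] minimizes $\sum_tp_tF_{\lambda_t/p_t}(A_t)$ over nested sets, up to a constant. As in [1, Section 3.3], we take the ratios $\lambda_t/p_t$ to be non-increasing. It then suffices to minimize (1) by nested sets for all scalar $\lambda$.

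The log can be accessed in two ways. A *sweep* reads all records in an arbitrary order. A *draw* returns record $q$ with probability $v_q$, independently of the past. We let $T$ count all records read. A word holds one real number, and real arithmetic and standard random variates have unit cost. The notation $\tilde O$ hides powers of the logarithms of $n$ and of the inverse accuracy.

### 2.1 Background

The table lists the best bounds we know for reaching objective error $\varepsilon$ at one price without storing the log. It assumes bounded $r$ and omits logarithms. The first four rows specialize general methods to (1).

| Method | Records read | Memory |
|---|---|---|
| Stochastic gradient descent [1] | $n/\varepsilon^2$ | $n$ |
| Smoothing or box-simplex games [20, 4] | $m/\varepsilon$ | $n$ |
| Smoothing with variance reduction [3]; compare [7] | $m+\sqrt{mn}/\varepsilon$ | $n$ |
| Interior point method, for $r=2$ [5] | $m\sqrt n$ | $n^{3/2}$ |
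| This paper, all prices at once | $m+n/\varepsilon$ | $n$ |

The gain arises when $m\gg n$ and $\varepsilon\ll\sqrt{n/m}$. For the related problem of bipartite matching, an interior point method uses $\tilde O(n)$ memory and $\tilde O(\sqrt m)$ sweeps [18]. Jin et al. [14] trade full gradients against samples, but a sampled term remains available to them afterwards.

The table understates our guarantee, since objective error $\varepsilon$ locates the price of a single page only to within $\varepsilon$. For graphs, the per-page problem is known as density decomposition [10]. To reach an error of one edge per vertex, the bound of Harb et al. [12] is $O(\sqrt{m\,d_{\max}})$ sweeps, where $d_{\max}$ is the maximum degree. We read $\tilde O(m)$ records. Storing a sample gives a $(1+\varepsilon)$-approximate densest subgraph in one sweep, but uses $\tilde O(n/\varepsilon^2)$ memory [19].

### 2.2 Optimization Problem

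Call $A$ *$\alpha$-stable at $\lambda$* if

$$F_\lambda(A)\le F_\lambda(B)+\alpha\,|A\triangle B|\qquad\text{for all }B\subseteq D. \tag{2}$$

Equivalently, $A$ is an exact minimizer after the prices in $A$ are raised by $\alpha$ and all others are lowered by $\alpha$. The case $\alpha=0$ of the next lemma is the classical nesting property [11]. All proofs are in the appendices.

**Lemma 1** *There are* critical prices *$\rho\in[0,1]^D$ such that, for every $\alpha\ge0$ and scalar $\lambda$, each set $A$ that is $\alpha$-stable at $\lambda$ satisfies*
$$\{d:\rho_d<\lambda-\alpha\}\subseteq A\subseteq\{d:\rho_d\le\lambda+\alpha\}.$$

Our main result is the following.

**Theorem 2** *Let $0<\alpha\le1/2$ and $\Lambda=\ln(n/\alpha)$. There is a randomized algorithm that uses $O(\Lambda^3)$ sweeps, $O(\Lambda^5/\alpha)$ draws and $O(n\Lambda^3)$ words, and runs in time $O(mr\Lambda^3)+\mathrm{poly}(n,1/\alpha)$. With probability at least $1-\alpha/n$ it returns $\hat\rho\in(0,1]^D$ such that, for every $\lambda\ge0$, the set $A(\lambda)=\{d:\hat\rho_d\le\lambda\}$ is $\alpha$-stable at $\lambda$.*

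The numbers of sweeps, draws and words do not depend on $r$. For a suitable constant $C$, a budget of $T\ge Cm\log^3(nT)$ records gives $\alpha=O(\log^5(nT)/T)$.

**Corollary 3** *Suppose the algorithm succeeds, and let $\mathrm{err}(\lambda)=F_\lambda(A(\lambda))-\min F_\lambda$. Then:*

1. *$|\hat\rho_d-\rho_d|\le\alpha$ for every page $d$.*
2. *$\mathrm{err}(\lambda)\le\alpha\,|\{d:|\rho_d-\lambda|\le\alpha\}|$. In particular $\mathrm{err}(\lambda)\le\alpha n$, and $\mathrm{err}(\lambda)=0$ if no critical price is within $\alpha$ of $\lambda$.*
3. *$\mathrm{err}(\lambda)\le\alpha/(\lambda-\alpha)$ for $\lambda>\alpha$, and $\int_0^\infty\mathrm{err}(\lambda)\,d\lambda\le2n\alpha^2$.*

Taking $\alpha=\varepsilon/n$ gives the last row of the table. For $k$ tiers, the sets $A(\lambda_t/p_t)$ are nested. They solve the tiering program exactly after each page's multiplier at tier $t$ is changed by $\pm\alpha p_t$.

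### 2.3 Hardness

Prescribed capacities make the problem NP-hard [1, Section 2.4], so we work with prices throughout. Even then, a standard sampling argument shows that the square-root rate cannot be beaten before much of the log has been read.

**Lemma 4** *Let $m\ge100$ and $\alpha\le1/(10\sqrt m)$. An algorithm that reads at most $m/2$ records cannot estimate all critical prices to within $\alpha$ with probability $1/2$ on every log, whatever its memory.*

Theorem 2 therefore reads an optimal number of records, up to logarithms, when $1/m\le\alpha\le1/(10\sqrt m)$.

## 3 Convex Programming

We first build a solver whose error is proportional to the number of pages that ought to move. We then use small price changes to shrink that number geometrically. Bisection on the prices finally yields the whole path.

Fix an integer $N\ge2$ and $\zeta\in(0,1/2]$, to be chosen in Appendix A.6. Set

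$$\kappa=\sqrt{2\ln(nN/\zeta)},\qquad J=\lceil\log_2(N/\zeta)\rceil,\qquad\beta=1200\kappa^2/N.$$

We write $\|x\|_H^2=x^\top Hx$, and $|u|$ for the number of ones in a binary vector. An *edge* is a difference $e_d-e_{d'}$ of two distinct unit vectors.

### 3.1 One-sided Moves

From a set $A$, an *up-move* passes to a superset and a *down-move* to a subset. In both cases the change in $F_\lambda$ is the value of

$$f(x)=\sum_qv_q\max_{d\in E_q}\sigma x_d-\sigma\langle\lambda,x\rangle,\qquad x\in[0,1]^W, \tag{3}$$

at the indicator of the moved pages. Empty maxima count as zero, and $\sigma,W,E_q$ are as follows.

- For an up-move, $\sigma=1$ and $W=D\setminus A$. We set $E_q=D_q$ if $D_q\cap A=\emptyset$, and $E_q=\emptyset$ otherwise.
- For a down-move, $\sigma=-1$, $W=A$ and $E_q=D_q\cap A$.

Since $f(x)=\int_0^1f(\mathbf 1_{\{x>\theta\}})\,d\theta$, the function $f$ has a binary minimizer. Rounding at a uniform random threshold preserves $f$ in expectation.

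### 3.2 Online Algorithm

Consider an online game on $[0,1]^W$ with losses $\langle c+\xi_i,x\rangle$. The vector $c$ is known in advance, and each $\xi_i$ is an edge or zero. The player keeps a vector $G$ and a list $\mathcal E$ of weighted edges. With $M=200\kappa$, define

$$\Sigma=M^2I+\sum_{(\xi,w)\in\mathcal E}w^2\xi\xi^\top.$$

Draw $\gamma\sim\mathcal N(0,\Sigma)$, and let $Z$ be the almost surely unique minimizer over $z\in\{0,1\}^W$ of

$$\langle G+\gamma,z\rangle+2\kappa\Big(M|z|+\sum_{(\xi,w)\in\mathcal E}w\,|\langle\xi,z\rangle|\Big). \tag{4}$$

Sampling $Z$ takes one Gaussian per page and per stored edge, followed by one minimum cut in the stored graph.

> **Algorithm 1: Perturbed cuts**
>
> Start with $G=0$ and $\mathcal E$ empty. For $i=1,\dots,N$:
>
> 1. Set $G\leftarrow G+c$. Play $x_i$, the average of $\lceil(nN/\zeta)^2\rceil$ independent copies of $Z$.
> 2. Receive $\xi_i$ and set $G\leftarrow G+\xi_i$.
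> 3. If $\xi_i\ne0$, let $w=1/(12\kappa^2\|\xi_i\|_{\Sigma^{-1}})$. With probability $1/(8\kappa w)$, append $(\xi_i,w)$ to $\mathcal E$.

This is a perturbed-leader method [16]. Its analysis uses multiplicative stability as in [2], and counts stored edges by a determinant as in [9]. What we add is that each stored edge carries both a penalty and its own noise. The noise allows later edges to be stored more rarely and with larger weights.

**Lemma 5** *Let $\|c\|_\infty\le3$, and allow $\xi_i$ to depend on the whole past, including $x_i$. For every fixed $u\in\{0,1\}^W$,*

$$\mathbb E\sum_{i=1}^N\langle c+\xi_i,x_i-u\rangle\le\frac14\,\mathbb E\sum_{i=1}^N|\langle\xi_i,u\rangle|+400\kappa^2(|u|+\zeta).$$

*With probability at least $1-\zeta$, at most $288\kappa^6n$ edges are stored.*

### 3.3 Variance Reduction

Let $y_q(x)=\sigma e_d$, where $d$ is the first page of $E_q$ that maximizes $\sigma x_d$. Let $y_q(x)=0$ if $E_q$ is empty. Then $g(x)=\sum_qv_qy_q(x)-\sigma\lambda$ is a subgradient of (3). Following [15], we compute it exactly at an anchor and sample only the correction, which here is a single edge or zero.

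> **Algorithm 2: Approximate move**
>
> Start with the anchor $a=0$. Repeat $J$ times:
>
> 1. Compute $c=g(a)$ in one sweep.
> 2. Run Algorithm 1 with $\xi_i=y_{q_i}(x_i)-y_{q_i}(a)$, where $q_i$ is a fresh draw.
> 3. Replace $a$ by $x_\tau$, where $\tau$ is uniform on $\{1,\dots,N\}$ and chosen in advance.
>
> Move the pages $\{d:a_d>\theta\}$, for $\theta$ uniform on $[0,1)$.

**Lemma 6** *Let $\|\lambda\|_\infty\le2$ and let $u$ be an optimal move. The expected cost of the move made by Algorithm 2 exceeds that of $u$ by at most $\beta(|u|+\zeta)$.*

The reason is that $u$ cuts a sampled edge only if the query's subgradient at $a$ or at $x_i$ is not tight at $u$. The left side of Lemma 5 already pays for such slack. Carmon, Livni and Yehudayoff [6] used the non-negativity of a similar Bregman term to bound the sample complexity of empirical risk minimization.

### 3.4 Price Adjustment

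To *tilt* toward $A$, raise the prices in $A$ by $8\beta$ and lower all others by $8\beta$. Up to a constant, this adds $8\beta|A\triangle B|$ to $F_\lambda(B)$. If $A$ was nearly optimal, every improving move must now be small. Fair cuts [17] are obtained by a related passage from approximate optimality to a local guarantee.

> **Algorithm 3: Stabilization**
>
> Start with $A=D$. Repeat $J$ times, making moves by Algorithm 2:
>
> 1. Tilt toward $A$, then update $A$ by an up-move.
> 2. Tilt toward $A$, then update $A$ by a down-move.

**Lemma 7** *Let $\alpha_0=8(2J+1)\beta\le1$, and let the initial prices lie in $[0,1]^D$. With probability at least $1-\zeta$, the final set is $\alpha_0$-stable at the initial prices.*

### 3.5 Path Following

We use the bisection scheme of parametric flow [11, 13]. Let $\mu_i=i2^{-L}$. We construct nested sets $\emptyset=A_0\subseteq\dots\subseteq A_{2^L}=D$ in $L$ levels, where the index now refers to the price $\mu_i$.

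At each level, the sets already known split $D$ into blocks $A_{i_+}\setminus A_{i_-}$. Give the pages of a block the price $\mu_i$, where $i=(i_-+i_+)/2$. Restrict each query to the block of lowest index that it meets; this can be done as the record is read. Run Algorithm 3 once on this instance. For each block, let $A_i$ consist of $A_{i_-}$ and the pages of the block that belong to the returned set.

**Lemma 8** *If all $L$ runs return $\alpha_0$-stable sets, then every $A_i$ is $\alpha_0$-stable at $\mu_i$ for the original log.*

Errors therefore do not accumulate across levels, and Theorem 2 follows.

### 3.6 Approximate Updates

Algorithm 1 solves many minimum cuts per draw. If only the objective matters, one Laplacian solve per batch of draws is enough.

**Theorem 9** *Fix a scalar $\lambda\ge0$ and $0<\varepsilon\le1/2$. With $O(\log(1/\varepsilon))$ sweeps, $\tilde O(n/\varepsilon)$ draws, $\tilde O(n)$ words and time $\tilde O(r(m+n/\varepsilon))$, one can find a set $A$ with $\mathbb EF_\lambda(A)\le\min F_\lambda+\varepsilon$.*

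## 4 Discussion

Given sweeps and draws, nearly linear memory suffices to locate every breakpoint of the tiering path at rate $\tilde O(1/T)$. For an unweighted log, $\tilde O(m)$ reads determine each page's critical price to within the weight of one query.

The results are theoretical. We ran no experiments, and the polynomial running time in Theorem 2 is large. We make no claim for logs that can be read only in a fixed order. We leave open whether the per-page guarantee is attainable in nearly linear time, and what the best rate is for $\alpha\ll1/m$.

## A Proofs

### A.1 Critical Prices

**Proof of Lemma 1.** Let $A$ be $\alpha$-stable at $\lambda$ and let $A'$ be $\alpha'$-stable at $\lambda'$. With $s=|A\setminus A'|$, submodularity gives

$$-\alpha's\le F_{\lambda'}(A\cup A')-F_{\lambda'}(A')\le F_{\lambda'}(A)-F_{\lambda'}(A\cap A')\le(\alpha+\lambda-\lambda')s.$$

Hence $A\subseteq A'$ whenever $\lambda'-\lambda>\alpha+\alpha'$.

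Let $\rho_d$ be the infimum of the real $\lambda$ for which $d$ lies in some minimizer of $F_\lambda$. The unique minimizer is $\emptyset$ for $\lambda<0$ and $D$ for $\lambda>1$, so $\rho_d\in[0,1]$. If $\rho_d<\lambda-\alpha$, then $d$ lies in a minimizer at some price below $\lambda-\alpha$, and so $d\in A$. If $d\in A$, then $d$ lies in every minimizer at every price above $\lambda+\alpha$, and so $\rho_d\le\lambda+\alpha$. ∎

**Proof of Corollary 3.** For part 1, apply Lemma 1 to $A(\lambda)$ at $\lambda=\hat\rho_d$ and as $\lambda\uparrow\hat\rho_d$.

By the same lemma, $A(\lambda)$ and a minimizer differ only on pages with $|\rho_d-\lambda|\le\alpha$. Part 2 then follows from (2). Integrating it over $\lambda$ gives the bound $2n\alpha^2$.

All these pages are cached by a minimizer at any price $\lambda'\in(0,\lambda-\alpha)$. That minimizer costs at most $F_{\lambda'}(D)=1$, so there are at most $1/\lambda'$ of them. Let $\lambda'\uparrow\lambda-\alpha$. ∎

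**Proof of Lemma 4.** Take two pages and equal weights. Let each record request one of the two pages according to a fair coin. Then $m\rho_1$ is the number of requests for page 1.

Given the records read, this number is a known constant plus a binomial variable with at least $m/2$ fair trials. Each value has probability at most $\sqrt{2/m}$. The success probability is therefore at most $(2\alpha m+1)\sqrt{2/m}<1/2$. ∎

### A.2 Proof of Lemma 5

Put $\chi=e^{-\kappa^2/2}=\zeta/(nN)$, and note that $\kappa\ge1$. A standard Gaussian $\gamma'$ satisfies

$$\Pr[\gamma'<-\kappa]\le\chi,\qquad\mathbb E(|\gamma'|-2\kappa)_+\le\chi,\qquad\Pr[|\gamma'|\le\kappa]\ge\tfrac12.$$

Every edge has $\|\xi\|_{\Sigma^{-1}}\le\sqrt2/M$. Hence $w\ge11/\kappa$, and step 3 uses a valid probability.

**Shifting the noise.** Suppose that $\|h\|_{\Sigma^{-1}}\le\theta\le1/(2\kappa)$. The density of $\mathcal N(h,\Sigma)$ relative to $\mathcal N(0,\Sigma)$ is $\exp(h^\top\Sigma^{-1}\gamma-\frac12\|h\|^2_{\Sigma^{-1}})$. Outside an event of probability at most $\chi$, this is at least $e^{-\theta\kappa-\theta^2/2}\ge1-2\theta\kappa$. So every measurable set $\mathcal A$ satisfies

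$$\Pr[\gamma+h\in\mathcal A]\ge(1-2\theta\kappa)\Pr[\gamma\in\mathcal A]-\chi. \tag{5}$$

**The potential.** Let $V$ be the expectation over $\gamma$ of the minimum of (4). When a term is added to an objective, the minimum grows by at least the value of that term at the new minimizer. We apply this to each step of round $i$.

*Step 1.* Let $\bar z_i=\mathbb EZ$ after $c$ has been added. This step increases $V$ by at least $\langle c,\bar z_i\rangle$.

*Step 2.* Condition on the past and on $\xi=\xi_i$, and assume $\xi\ne0$. Let $P_\pm$ and $P'_\pm$ be the probabilities that $\langle\xi,Z\rangle=\pm1$ before and after this step, each for a fresh $\gamma$. Then $\langle\xi,\bar z_i\rangle=P_+-P_-$, and $V$ increases by at least $P'_+-P'_-$.

Apply (5) with $h=\pm\xi$. Since $2\sqrt2\kappa/M\le1/64$, we get $P'_+\ge\frac{63}{64}P_+-\chi$ and $P_-\ge\frac{63}{64}P'_--\chi$. The increase in $V$ is thus at least

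$$\langle\xi,\bar z_i\rangle-\tfrac1{32}(P'_++P'_-)-3\chi. \tag{6}$$

*Step 3.* Storing the edge adds $\phi(\langle\xi,z\rangle)$ to (4), where $\phi(s)=w(2\kappa|s|+\gamma's)$ and $\gamma'$ is an independent standard Gaussian. Let $Z''$ be the new minimizer.

Fix $\gamma'$ with $|\gamma'|\le\kappa$, so that $\kappa w\le\phi(\pm1)\le3\kappa w$. Let $Z^+$ be the minimizer obtained by adding $3\kappa w\langle\xi,z\rangle$ in place of $\phi$. On $\{-1,0,1\}$, the difference $\phi(s)-3\kappa ws$ is smallest at $s=1$. Therefore $\langle\xi,Z^+\rangle=1$ implies $Z''=Z^+$.

The shift $3\kappa w\xi$ has $\Sigma^{-1}$-norm $1/(4\kappa)$, so (5) gives

$$\Pr[\langle\xi,Z''\rangle=1\mid\gamma']\ge P'_+/2-\chi.$$

The same argument applies to $-1$ and $P'_-$. For $|\gamma'|>\kappa$ we use $\phi\ge-w(|\gamma'|-2\kappa)_+$. Storing the edge thus increases $V$ by at least

$$\frac{\kappa w}2\Big(\frac{P'_++P'_-}2-2\chi\Big)-w\chi\ \ge\ \frac{\kappa w}4(P'_++P'_-)-2\kappa w\chi.$$

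The edge is stored with probability $1/(8\kappa w)$. The expected increase is therefore at least $\frac1{32}(P'_++P'_-)-\chi$, which cancels the middle term of (6).

**Summing.** Round $i$ increases $V$ by at least $\langle c+\xi_i,\bar z_i\rangle-4\chi$ in conditional expectation. This also holds when $\xi_i=0$. Initially the objective is separable and $V\ge-nM\chi$. At the end, evaluating (4) at $u$ gives

$$V\le\sum_i\langle c+\xi_i,u\rangle+400\kappa^2|u|+2\kappa\sum_{(\xi,w)\in\mathcal E}w|\langle\xi,u\rangle|.$$

The last term has expectation $\frac14\mathbb E\sum_i|\langle\xi_i,u\rangle|$.

Finally, $\|c+\xi_i\|_\infty\le4$ and $\mathbb E\|x_i-\bar z_i\|_1\le\zeta/(2N)$. Replacing $\bar z_i$ by $x_i$ therefore costs at most $2\zeta$ in total. The error terms sum to $4N\chi+nM\chi+2\zeta\le400\kappa^2\zeta$, which proves the inequality.

**Stored edges.** Each stored edge multiplies $\det\Sigma$ by

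$$1+w^2\|\xi\|^2_{\Sigma^{-1}}=1+\frac1{144\kappa^4}\ge e^{1/(288\kappa^4)}.$$

The total stored weight has mean at most $N$, so it is at most $N/\zeta$ with probability at least $1-\zeta$. In that case all eigenvalues of $\Sigma/M^2$ are at most $(N/\zeta)^2$, and $\ln\det(\Sigma/M^2)\le n\kappa^2$. Hence at most $288\kappa^6n$ edges are stored. ∎

### A.3 Proof of Lemma 6

Define

$$\delta_q(x)=\max_{d\in E_q}\sigma u_d-\langle y_q(x),u\rangle\in\{0,1\},\qquad\Delta(x)=\sum_qv_q\delta_q(x)\le1.$$

We have $\langle g(x),x\rangle=f(x)$ and $\langle g(x),u\rangle=f(u)-\Delta(x)$. Thus

$$\Gamma(x):=\langle g(x),x-u\rangle=\big(f(x)-f(u)\big)+\Delta(x),$$

and both summands are non-negative.

Fix the anchor $a$, and note that $\|g(a)\|_\infty\le3$. Given the past and $x_i$, the vector $c+\xi_i$ has mean $g(x_i)$. Moreover

$$|\langle\xi_i,u\rangle|=|\delta_{q_i}(a)-\delta_{q_i}(x_i)|\le\delta_{q_i}(a)+\delta_{q_i}(x_i).$$

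Dividing the inequality of Lemma 5 by $N$ gives

$$\mathbb E\Gamma(x_\tau)\le\tfrac14\mathbb E\Delta(x_\tau)+\tfrac14\Delta(a)+\tfrac\beta3(|u|+\zeta).$$

Since $\Delta\le\Gamma$, it follows that $\mathbb E\Gamma(x_\tau)\le\frac13\Delta(a)+\frac{4\beta}9(|u|+\zeta)$. After $J$ repetitions,

$$\mathbb E\Gamma(a)\le3^{-J}+\tfrac{2\beta}3(|u|+\zeta)\le\beta(|u|+\zeta),$$

because $3^{-J}\le\zeta/N\le\beta\zeta/3$. The rounded move has expected cost $\mathbb Ef(a)\le f(u)+\mathbb E\Gamma(a)$. ∎

### A.4 Proof of Lemma 7

Each price changes by at most $16J\beta\le1$ in total, so Lemma 6 always applies. Consider a repetition that starts with objective $F$, set $A$ and excess $\Phi=F(A)-\min F$.

Let $F'$ be the objective after the first tilt. An optimal up-move $U$ satisfies $F'(A\cup U)\le F'(A)$, so

$$8\beta|U|\le F(A)-F(A\cup U)\le\Phi.$$

Let $A'$ be the set reached, and put $\eta_1=F'(A')-\min_{B\supseteq A}F'(B)$. Lemma 6 gives $\mathbb E\eta_1\le\Phi/8+\beta\zeta$. Tilting toward $A$ does not increase its excess. Hence $A'$ has excess at most $\Phi+\eta_1$ under $F'$.

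Let $F''$ be the objective after the second tilt, and let $A''$ be the result of the down-move. By the same argument, $\eta_2=F''(A'')-\min_{B\subseteq A'}F''(B)$ satisfies $\mathbb E\eta_2\le(\Phi+\mathbb E\eta_1)/8+\beta\zeta$.

For any $B$ we have $F''(B\cup A')-F''(A')\ge F'(B\cup A')-F'(A')\ge-\eta_1$. Submodularity then yields

$$F''(B)\ge F''(B\cap A')+F''(B\cup A')-F''(A')\ge F''(A'')-\eta_2-\eta_1.$$

The new excess therefore has conditional mean at most $\Phi/2+3\beta\zeta$.

The initial excess is at most 1. The final excess thus has mean at most $2^{-J}+6\beta\zeta\le8\beta\zeta$. By Markov's inequality it is at most $8\beta$ with probability at least $1-\zeta$. The final set is then $8\beta$-stable at the final prices, since any other set differs from it in at least one page. Undoing the tilts adds at most $16J\beta$ to the stability constant. ∎

### A.5 Proof of Lemma 8

The set $A_0$ is optimal at price 0, and $A_{2^L}$ is optimal at price 1. Assume inductively that $A_{i_-}$ and $A_{i_+}$ are $\alpha_0$-stable at their prices, and write $F=F_{\mu_i}$.

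The objective of the restricted instance is a sum over blocks. Up to a constant, the term for this block is $U\mapsto F(A_{i_-}\cup U)$. So $A_i$ satisfies (2), with constant $\alpha_0$, against every set between $A_{i_-}$ and $A_{i_+}$.

For $B\supseteq A_i$, submodularity gives

$$F(B)\ge F(B\cap A_{i_+})+\big[F(B\cup A_{i_+})-F(A_{i_+})\big].$$

The bracket is at least its value at the higher price $\mu_{i_+}$, hence at least $-\alpha_0|B\setminus A_{i_+}|$. It follows that $F(B)\ge F(A_i)-\alpha_0|B\setminus A_i|$.

For $B\subseteq A_i$,

$$F(B)\ge F(B\cup A_{i_-})+\big[F(B\cap A_{i_-})-F(A_{i_-})\big].$$

This bracket is at least its value at the lower price $\mu_{i_-}$, hence at least $-\alpha_0|A_{i_-}\setminus B|$. It follows that $F(B)\ge F(A_i)-\alpha_0|A_i\setminus B|$.

For general $B$, combine the two cases using $F(B)\ge F(B\cup A_i)+F(B\cap A_i)-F(A_i)$. ∎

### A.6 Proof of Theorem 2

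Take

$$L=\lceil\log_2(2/\alpha)\rceil,\qquad N=\lceil C\Lambda^2/\alpha\rceil,\qquad\zeta=\alpha/(nN^3).$$

Both $J$ and $\kappa^2$ are $O(\Lambda+\ln C)$. For a large enough absolute constant $C$, we therefore have $\alpha_0\le\alpha/2$ and $L(1+2J^2)\le N^3$.

Run the procedure of Section 3.5 and set $\hat\rho_d=\min\{\mu_i:d\in A_i\}$. For $\lambda\in[\mu_i,\mu_{i+1})$ we have $A(\lambda)=A_i$. If all runs succeed, this set is $\alpha$-stable at $\lambda$ by Lemma 8, because $\alpha_0+2^{-L}\le\alpha$. For $\lambda\ge1$, the set $A(\lambda)=D$ is optimal.

Algorithm 1 is called $2LJ^2=O(\Lambda^3)$ times, each time with one sweep and $N$ draws. Abort if any call exceeds the edge bound of Lemma 5. By Lemmas 5 and 7, applied to the run without aborts, the total failure probability is at most $L(1+2J^2)\zeta\le\alpha/n$.

We store $O(1)$ vectors and $O(n\Lambda^3)$ edges. Minimum cuts are found by shortest augmenting paths, and $\|\xi\|_{\Sigma^{-1}}$ by conjugate gradients. Both take polynomial time and memory linear in the stored graph. A swept record takes time $O(r)$. ∎

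## B Proof of Theorem 9

We combine the anchors of Section 3.3 with smoothing [20], an optimistic step [21] and a second-order regularizer [8]. Notation is local to this appendix. We use two published tools.

- **Sparsification [22].** Given a Laplacian $L$ with $e$ edges and $\eta\in(0,1)$, one can find a Laplacian $L'$ with $\tilde O(n/\eta^2)$ edges and $L\preceq L'\preceq(1+\eta)L$, in time $\tilde O((e+n)/\eta^2)$.
- **Linear systems [23].** Given a symmetric positive definite, diagonally dominant matrix $H$ with $e$ nonzeros, one can compute $H^{-1}h$ to relative error $\eta$ in the $H$-norm, in time $\tilde O(e\log(1/\eta))$.

Both are randomized. At logarithmic cost, all calls succeed except with probability $\varepsilon/(4r)$. We analyze the run in which failed calls are replaced by correct ones. The output below always costs at most $2r$, so failures add at most $\varepsilon/2$ to the expected error.

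**Setup.** One sweep gives $\pi_d=\sum_{q:\,d\in D_q}v_q$. Let $\Pi=\mathrm{diag}(\pi)$, whose trace is at most $r$. We solve the problem with prices $\lambda_d=\min(\lambda,\pi_d)$, and then add to $A$ all pages with $\pi_d<\lambda$. Adding them does not increase the modified cost, and makes it equal to the original cost. The modified optimum is at most the original one, so this reduction loses nothing.

Let
$$f(x)=\sum_qv_q\max_{d\in D_q}x_d+\sum_d\lambda_d(1-x_d)$$
on $[0,1]^D$, and let $u$ be a binary minimizer. Define

$$\Psi(X,s)=\sum_d\big[\lambda_d\ln(1+e^{s-X_d})+\pi_d\ln(1+e^{-X_d})\big],$$

$$S(X,s)=\sum_qv_q\ln\sum_{d\in D_q}e^{X_d}+\Psi(X,s).$$

The function $S$ is jointly convex, with $\nabla_X^2S\preceq2\Pi$ and $S(0,0)\le3r$. Write $[x]$ for $x$ clipped to $[0,1]^D$. Since $\max_{D_q}[x]\le\max_{D_q}x+\sum_{d\in D_q}(-x_d)_+$, we have $S(X,s)\ge sf([X/s])$ for $s>0$.

Let $y_q(w)$ be the distribution on $D_q$ proportional to $e^{w_d}$, and put

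$$\Delta(w)=\sum_qv_q\big(\max_{D_q}u-\langle y_q(w),u\rangle\big)\in[0,1].$$

Differentiating $S$ shows that

$$\langle\nabla_XS(w,s),u\rangle+\partial_sS(w,s)\le f(u)-\Delta(w). \tag{7}$$

Given an anchor $a$, a *random edge at $w$* is $\xi=e_d-e_{d'}$, possibly zero, where $q$ is a fresh draw, $d\sim y_q(w)$ and $d'\sim y_q(a)$. It satisfies $\mathbb E\langle\xi,u\rangle^2\le\Delta(w)+\Delta(a)$.

**An epoch.** Let $b=\lceil n/r\rceil$. Compute $g=\sum_qv_qy_q(a)$ in one sweep. Set $X_0=x_0=0$ and $M_0=2I$. For $j=1,\dots,K$:

1. Choose $w_j$ within $1/K$ of $X_{j-1}+x_{j-1}$ in every coordinate.
2. Take $b$ random edges at $w_j$ and set $M_j=M_{j-1}+\sum\xi\xi^\top$.
3. Take $b$ further random edges at $w_j$, with average $\bar\xi$. Set $h_j=g+\bar\xi+\nabla_X\Psi(w_j,j)$.
4. Set $x_j=-H_j^{-1}(h_1+\dots+h_j)$ and $X_j=X_{j-1}+x_j$.

Here $H_j=4\Pi+\tilde M_j/(4b)$. The matrix $\tilde M_j$ is $2I$ plus a Laplacian with $\tilde O(n)$ edges, and satisfies

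$$M_j\preceq\tilde M_j\preceq2M_j,\qquad\tilde M_{j-1}\preceq\tilde M_j.$$

To maintain it, keep the batches in a binary counter and sparsify at each carry with $\eta=1/(2\log_2(2K))$. A carry can only increase the matrix, and each batch takes part in at most $\log_2K$ carries.

It suffices to compute each $x_j$ to within $1/K^2$ per coordinate. All norms and condition numbers are polynomial in $n$ and $K$. A round therefore takes amortized time $\tilde O(n+br)=\tilde O(n)$, and the memory is $\tilde O(n)$.

**Analysis.** Let $\bar h_j=\nabla_XS(w_j,j)$. Apply smoothness between $(w_j,j)$ and $(X_j,j)$, and convexity between $(w_j,j)$ and $(X_{j-1},j-1)$. Together with (7), this gives

$$S(X_j,j)-S(X_{j-1},j-1)\le\langle\bar h_j,x_j-u\rangle+f(u)-\Delta(w_j)+2\|x_j-x_{j-1}\|_\Pi^2+\frac{2r}{K^2}. \tag{8}$$

The point $x_j$ minimizes $R_j(x)=\langle h_1+\dots+h_j,x\rangle+\frac12\|x\|_{H_j}^2$. Since $H_j\succeq H_{j-1}\succeq4\Pi$,

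$$R_j(x_j)\ge R_{j-1}(x_{j-1})+2\|x_j-x_{j-1}\|_\Pi^2+\langle h_j,x_j\rangle.$$

Summing over $j$ and using $R_K(x_K)\le R_K(u)$, we obtain

$$\sum_j\big(\langle h_j,x_j-u\rangle+2\|x_j-x_{j-1}\|^2_\Pi\big)\le\tfrac12\|u\|_{H_K}^2. \tag{9}$$

The right side has expectation at most $\frac52r+\frac14\sum_j(\mathbb E\Delta(w_j)+\Delta(a))$.

Given everything before step 3, $h_j$ has mean $\bar h_j$. Hence, for a fresh random edge $\xi$ at $w_j$,

$$\mathbb E\langle\bar h_j-h_j,x_j-u\rangle=\mathbb E\|h_j-\bar h_j\|^2_{H_j^{-1}}\le4\,\mathbb E\|\xi\|^2_{M_j^{-1}}.$$

Insert the edges of step 2 one at a time. For each of them let $\ell=\|\xi\|^2_{M^{-1}}\le1$, where $M\preceq M_j$ is the matrix just before its insertion. Each inserted edge has the same conditional law as a fresh one, so $\mathbb E\|\xi\|^2_{M_j^{-1}}\le\mathbb E\ell$.

Also $\ell\le\log_2(1+\ell)$, which is the increase in $\log_2\det M$. The total increase over the epoch is at most $n\log_2(1+K)$. Averaging over the $b$ edges of each round gives

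$$\sum_j\mathbb E\langle\bar h_j-h_j,x_j-u\rangle\le\frac{4n}b\log_2(1+K)\le4r\log_2(1+K). \tag{10}$$

Let $\hat x$ be the computed value of $[X_K/K]$. Its numerical error changes $f$ by at most $2r/K^2$. For $\tau$ uniform on $\{1,\dots,K\}$, inequalities (8)–(10) yield

$$\mathbb E\big[f(\hat x)-f(u)+\tfrac34\Delta(w_\tau)\big]\le\tfrac14\Delta(a)+\frac{14r\log_2(1+K)}K.$$

Start with $a=0$ and use $w_\tau$ as the next anchor. Each epoch shrinks $\mathbb E\Delta$ by a factor of three, up to an additive $O(r\log K/K)$. With $K=\Theta((r/\varepsilon)\log(r/\varepsilon))$ and $O(\log(1/\varepsilon))$ epochs, we get $\mathbb Ef(\hat x)\le f(u)+\varepsilon/2$. Rounding $\hat x$ at a uniform threshold gives $A$. Each epoch uses one sweep, $2bK=\tilde O(n/\varepsilon)$ draws and time $\tilde O(mr+nK)$. ∎
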